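\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\FF}{\mathbb F}
\newcommand{\cI}{\mathcal I}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\minrk}{\mathrm{minrk}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\fm}{\mathfrak m}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Bounding from below the min-rank of a projective plane with one receiver per line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projective plane with $n$ points gives index coding instances with one receiver per line: each receiver requests a different point, lying on its line, and knows the rest of that line. Byrne and Calderini observed in 2016 that in a characteristic $p$ dividing the order, the min-rank is at most the $p$-rank of the plane, and so at most $(n+1)/2$. We ask how far scalar linear codes can improve on this. For $\PG(2,q)$, every choice of requests and every field of characteristic $p$, we prove that the min-rank exceeds $4/7$ of the $p$-rank. For $q=p$ we prove that a code whose receivers use $o(p)$ side-information packets on average has length at least $(1/2-o(1))n$, and that the constant $1/2$ is best possible. Over a field containing a primitive $p$th root of unity, of characteristic zero or sufficiently large in terms of $q$, we determine the min-rank to within $q/4+1$.
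\end{abstract}

\section{Introduction}

In the index coding with side information (ICSI) problem of Birk and Kol \cite{BK}, a sender broadcasts to receivers who each hold some packets and request another. The length of an optimal scalar linear code is the min-rank of the instance \cite{BBJK}. An upper bound on the min-rank needs only one good matrix. A lower bound must exclude all matrices that fit the instance, and few methods do this for an explicit instance in positive characteristic.

In \cite[Section V]{BC}, Byrne and Calderini consider instances whose side information comes from a $2$-design. The incidence matrix fits such an instance, so the $p$-rank of the design is an upper bound. For a projective plane with $n$ points and $n$ receivers this gives at most $(n+1)/2$ transmissions when $p$ divides the order. They show by enumeration that the bound is attained over $\FF_2$ for an instance on the Fano plane. For larger planes one might hope to do much better. The entries of the incidence matrix can be reweighted, all but one entry in each row can be replaced by zero, and the requests can be chosen favourably. For other classical designs this freedom saves a polynomial factor (Example \ref{ex:space}).

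Two lower bounds are available in the literature. The first is the size of an acyclic set of receivers \cite{BBJK}. An acyclic set of size $2t$ yields $t$ points and $t$ lines with no incidence between them, so by an eigenvalue estimate \cite{Hae} this bound is $O(n^{3/4})$. The second is the rank bound for design matrices of Barak, Dvir, Wigderson and Yehudayoff \cite{BDWY} and of Dvir, Saraf and Wigderson \cite{DSW}. It shows that a complex matrix with the zero pattern of a plane has linear rank \cite[Section 4]{DSW}. The proof uses positivity, and the conclusion is false for $\PG(2,2^s)$ in characteristic $2$. In the characteristic of the plane, which is the setting of \cite{BC}, we know of no published bound of larger order than $n^{3/4}$.

In this paper we show that for $\PG(2,q)$ in its own characteristic, no choice of weights, zeros and requests improves the $p$-rank bound by a factor of $7/4$. For prime order, a code that uses a vanishing fraction of the side information cannot improve it asymptotically at all. We do not determine the exact constant for unrestricted codes: for prime order we place the min-rank between $2n/7$ and $(n+1)/2$.

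The proofs apply the polynomial method with multiplicities \cite{DKSS} to polynomials whose coefficients lie in the row space of the matrix. The main difficulty is that the support of the matrix is unknown and may be very irregular. We deal with this by shifting the order of vanishing at each point, an idea taken from the work of Yu and Zhao on joints \cite{YZ}. For another recent transfer of an incidence bound to positive characteristic, see \cite{Lew}.

Section II collects the results that we quote, and Section III describes the instances. The lower bound in the characteristic of the plane is proved in Section IV. In Section V we obtain the sharp constant for codes that use little side information. Section VI completes the picture in other characteristics, by adapting arguments from \cite{BDWY,DSW} and \cite{FJMPW}.

\section{Preliminaries}

Throughout, $p$ is a prime, $q=p^s$ and $[n]=\{1,\dots,n\}$. The $i$th row and the $j$th column of a matrix $M$ are $M_i$ and $M^j$. The {\em weight} of a vector or matrix is its number of nonzero entries. For an integer $t$ we put $t_+=\max\{t,0\}$.

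The plane $\PG(2,q)$ has $q^2+q+1$ points and as many lines. Its $p$-rank was found by Graham and MacWilliams \cite{GM}; see also \cite{AK}.

\begin{theorem}\label{th:prank}
In characteristic $p$, the incidence matrix of $\PG(2,p^s)$ has rank $\binom{p+1}{2}^s+1$.
\end{theorem}

The next result is due to Pippenger (see \cite{PS}).

\begin{theorem}\label{th:pip}
For every $k\ge2$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose that in a $k$-uniform hypergraph every vertex lies in exactly $\Delta\ge1$ edges and every two vertices lie in at most $\gamma\Delta$ edges. Then some family of disjoint edges covers all but a fraction $\varepsilon$ of the vertices.
\end{theorem}

We also need the scaling theorem of Sinkhorn and Knopp \cite{SK}.

\begin{theorem}\label{th:sk}
Let $S\neq0$ be a nonnegative square matrix in which every positive entry belongs to a set of positive entries meeting each row and each column exactly once. Then $DSD'$ is doubly stochastic for some positive diagonal matrices $D,D'$.
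\end{theorem}

\section{Index coding with one receiver per line}

\begin{definition}
Let $\Pi$ be a projective plane with $n$ points. A {\em plane instance} $\cI$ on $\Pi$ is given by an enumeration $P_1,\dots,P_n$ of the points and an enumeration $L_1,\dots,L_n$ of the lines such that $P_i\in L_i$ for all $i$. There is one packet for each point. Receiver $i$ requests the packet at $P_i$ and holds the packets at the other points of $L_i$.

A matrix $M=(m_{ij})\in\FF^{n\times n}$ {\em fits} $\cI$ if $m_{ii}=1$ for all $i$ and $m_{ij}=0$ whenever $P_j\notin L_i$. The least rank of such a matrix is $\minrk_\FF(\cI)$.
\end{definition}

In the code given by $M$, the sender transmits the linear combinations in a basis of the row space, and receiver $i$ decodes with the row $M_i$. If this row has weight $d$, the receiver uses $d-1$ of its packets.

In the terminology of \cite{BC}, a plane instance coincides with $\Pi$. We require in addition that different receivers have different lines, as they do in the Fano example of \cite{BC}. Otherwise all receivers could be placed on the $q+1$ lines through a point, and $q+1$ transmissions would suffice. The upper bound of \cite{BC}, together with Theorem \ref{th:prank}, reads as follows.

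\begin{proposition}\label{prop:bc}
Let $\cI$ be a plane instance on $\PG(2,p^s)$ and let $\FF$ have characteristic $p$. Then
$$
\minrk_\FF(\cI)\le\binom{p+1}{2}^s+1\le\frac{n+1}{2}.
$$
The second inequality is an equality when $s=1$.
\end{proposition}

For general symmetric designs with one receiver per block, the $p$-rank is not even of the right order.

\begin{example}\label{ex:space}
The design of points and planes of $\PG(3,p)$ has $p$-rank $\binom{p+2}{3}+1$ \cite{AK}. Take a spread, that is, $p^2+1$ lines partitioning the points. Every plane contains exactly one line of the spread. Let the $p+1$ planes through such a line request its $p+1$ points, one each. Then the sum of the packets on that line serves all of them, and the min-rank is at most $p^2+1$.
\end{example}

\section{A bound from orders of vanishing}

Our bounds hold for arbitrary configurations of points and lines. Extending the field does not change the rank, so in the next definition we work over the algebraic closure.

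\begin{definition}
A matrix $M\in\FF^{n\times n}$ is {\em planar} if its diagonal entries are nonzero and there are distinct points $P_1,\dots,P_n$ and distinct lines $L_1,\dots,L_n$ in the projective plane over $\overline\FF$ such that $m_{ij}\ne0$ implies $P_j\in L_i$.
\end{definition}

In characteristic $p$, a matrix that fits a plane instance on $\PG(2,q)$ is planar. Principal submatrices of a planar matrix are planar, and by duality so is its transpose.

Let $M$ be planar, and assume that $\FF$ is algebraically closed. Choose coordinates in which no $P_j$ is at infinity and no $L_i$ is vertical or at infinity, say
$$
P_j=(x_j,y_j),\qquad L_i:\ y=a_ix+b_i.
$$
Distinct points on one of these lines have distinct $x_j$, and distinct lines through one of these points have distinct $a_i$. Put $\Gamma=\{(i,j):m_{ij}\neq0\}$.

We first assign multiplicities to the pairs in $\Gamma$, so that every column receives enough and no row gives too much. This is where the nonzero diagonal is used.

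\begin{lemma}\label{lm:balance}
Suppose that every row of $M$ has weight at most $d$, and let $h$ be a positive integer. There are integers $\alpha_j,\beta_i$ such that the numbers $\mu_{ij}=(\alpha_j-\beta_i)_+$ satisfy
$$
\sum_{i:(i,j)\in\Gamma}\mu_{ij}\ge h\quad\text{for all }j,
\qquad
\sum_{j:(i,j)\in\Gamma}\mu_{ij}\le h+d\quad\text{for all }i.
$$
\end{lemma}

\begin{proof}
Let $\phi(t)=t(t-1)/2$ for $t\ge0$ and $\phi(t)=0$ for $t<0$, so that $\phi(t+1)-\phi(t)=t_+$ for every integer $t$. For $\alpha,\beta\in\mathbb Z^n$ put
$$
\Phi(\alpha,\beta)=h\sum_{i}(\alpha_i-\beta_i)-\sum_{(i,j)\in\Gamma}\phi(\alpha_j-\beta_i).
$$
We have $\phi\ge0$, the set $\Gamma$ contains every $(i,i)$, and $ht-\phi(t)$ is bounded above. Hence $\Phi$ is bounded above. As it takes integer values, it attains its maximum at some $(\alpha,\beta)$.

Adding $1$ to $\alpha_j$ changes $\Phi$ by $h-\sum_i\mu_{ij}$, which gives the first inequality. Adding $1$ to $\beta_i$ changes $\Phi$ by $-h+\sum_j(\mu_{ij}-1)_+$. This sum has at most $d$ terms, which gives the second.
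\end{proof}

Let $U\subseteq\FF^n$ be the row space of $M$, and let $\fm_j\subset\FF[x,y]$ be the ideal of $P_j$. Define a linear map
$$
J_h:\FF^n\otimes\FF[x,y]\to\bigoplus_{j=1}^n\FF[x,y]/\fm_j^h,
\qquad
\mathbf v\otimes g\mapsto(v_j\,g\bmod\fm_j^h)_{j\in[n]}.
$$
Let $\nu(t)$ be the number of $u\in\{0,\dots,t\}$ with $\binom tu\ne0$ in $\FF$.

\begin{lemma}\label{lm:jets}
Suppose that every row of the planar matrix $M$ has weight at most $d$. Let $W$ be the span of the monomials $x^uy^v$ with $v\le h-1$ and $u+v\le2h+d-2$. Then
$$
\dim J_h(U\otimes W)\ge n\sum_{t=0}^{h-1}\nu(t).
$$
\end{lemma}

\begin{proof}
Take $\alpha,\beta,\mu$ from Lemma \ref{lm:balance}. The target of $J_h$ is the direct sum of the spaces $H_{j,t}$, for $j\in[n]$ and $0\le t<h$, where $H_{j,t}$ consists of the forms of degree $t$ in $X=x-x_j$ and $Y=y-y_j$. Call $t-\alpha_j$ the {\em level} of $H_{j,t}$.

Fix $(j,t)$. For each $i$ with $(i,j)\in\Gamma$, and each $e$ with $0\le e\le t$ and $e<\mu_{ij}$, put
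$$
g_{i,e}=(y-a_ix-b_i)^{t-e}(x-x_j)^e
\prod_{l\ne j:\,(i,l)\in\Gamma}(x-x_l)^{\mu_{il}}.
$$
Since $\mu_{ij}\ge1$, the degree of $g_{i,e}$ is at most $t+(h+d-1)$. Its degree in $y$ is at most $t$. So $g_{i,e}\in W$.

Consider the vector $J_h(M_i\otimes g_{i,e})$. At $P_j$ its term of lowest degree lies in $H_{j,t}$ and is a nonzero multiple of
\begin{equation}\label{eq:lead}
(Y-a_iX)^{t-e}X^e.
\end{equation}
At $P_l$ with $(i,l)\notin\Gamma$ it is zero. If $l\ne j$ and $(i,l)\in\Gamma$, then $P_l\in L_i$, so $g_{i,e}$ vanishes at $P_l$ to order at least
$$
t-e+\mu_{il}>t-\mu_{ij}+\mu_{il}
\ge t-(\alpha_j-\beta_i)+(\alpha_l-\beta_i)=t-\alpha_j+\alpha_l.
$$
Thus all nonzero components of this vector, other than the one in $H_{j,t}$, have level greater than $t-\alpha_j$.

We claim that the forms \eqref{eq:lead} span a subspace of $H_{j,t}$ of dimension at least $\nu(t)$. Let $\lambda$ be a linear functional on $H_{j,t}$ that annihilates all of them, and put $f(z)=\lambda((Y-zX)^t)$. The expansion
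$$
(Y-zX)^t=\sum_{e=0}^t\binom te(a_i-z)^e(Y-a_iX)^{t-e}X^e
$$
shows that $(z-a_i)^{\mu_{ij}}$ divides $f$ whenever $(i,j)\in\Gamma$. These $a_i$ are distinct, and $\sum_i\mu_{ij}\ge h>t$. As $f$ has degree at most $t$, it is zero. Hence $\lambda(X^uY^{t-u})=0$ whenever $\binom tu\neq0$. So the span contains these $\nu(t)$ monomials, which proves the claim.

For each $(j,t)$ choose $\nu(t)$ of the vectors $J_h(M_i\otimes g_{i,e})$ whose forms \eqref{eq:lead} are independent. Suppose that there is a nontrivial linear relation among all the chosen vectors, and take a pair $(j,t)$ of least level whose vectors occur in it. No other vector in the relation has a component in $H_{j,t}$. Projecting onto $H_{j,t}$ gives a contradiction.
\end{proof}

The left side in Lemma \ref{lm:jets} is at most $\rk(M)\dim W$, which already gives a bound of the right order. The next lemma improves the constant. Suppose that $\FF$ has characteristic $p$, and let $Q$ be a power of $p$. Let $D_x,D_y,D_a,D_b$ be the diagonal matrices with entries $x_j^Q,y_j^Q,a_i^Q,b_i^Q$, and let $U'$ be the column space of $M$.

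\begin{lemma}\label{lm:three}
$\dim(U+UD_x)+\dim(U'+D_aU')\le3\,\rk(M)$.
\end{lemma}

\begin{proof}
Let $r=\rk(M)$ and write $M=BC$ with $B\in\FF^{n\times r}$ and $C\in\FF^{r\times n}$. For $(i,j)\in\Gamma$ we have $y_j^Q=a_i^Qx_j^Q+b_i^Q$. Therefore
$$
\begin{bmatrix}B&-D_aB&-D_bB\end{bmatrix}
\begin{bmatrix}CD_y\\CD_x\\C\end{bmatrix}
=MD_y-D_aMD_x-D_bM=0,
$$
and the ranks of the two factors add up to at most $3r$. The column space of the first contains $U'+D_aU'$, and the row space of the second contains $U+UD_x$.
\end{proof}

\begin{theorem}\label{th:main}
Let $M$ be an $n\times n$ planar matrix over a field of characteristic $p$. Suppose that all its rows and columns have weight at most $Q+1$, where $Q=p^\sigma$. Then
$$
\rk(M)\ge\frac{4n}{7Q^2+Q}\binom{p+1}{2}^{\sigma}.
$$
\end{theorem}

\begin{proof}
Let $r=\rk(M)$. The transpose of $M$ is planar with respect to the points $(a_i,b_i)$ and the lines $y=-x_jx+y_j$. So by Lemma \ref{lm:three} we may assume, after transposing if necessary, that $U_1=U+UD_x$ has dimension at most $3r/2$. Put $U_2=U_1+U_1D_x$. Multiplication by $D_x$ induces a surjection $U_1/U\to U_2/U_1$, so $\dim U_2\le2r$.

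Apply Lemma \ref{lm:jets} with $h=Q$ and $d=Q+1$. By Lucas' theorem $\nu(t)=\prod_k(t_k+1)$, where the $t_k$ are the digits of $t$ in base $p$. Hence
\begin{equation}\label{eq:low}
\dim J_Q(U\otimes W)\ge n\binom{p+1}{2}^\sigma .
\end{equation}

The space $W$ is spanned by the monomials $x^{cQ+u}y^v$ with $c\ge 0$, $0\le u,v<Q$ and $cQ+u+v\le3Q-1$. We have $c\le2$ for the $\binom{Q+1}{2}$ pairs $(u,v)$ with $u+v<Q$, and $c\le1$ for the other $\binom Q2$ pairs. Since $x^Q-x_j^Q=(x-x_j)^Q\in\fm_j^Q$,
$$
J_Q(\mathbf v\otimes x^{cQ+u}y^v)=J_Q(\mathbf vD_x^c\otimes x^uy^v)
$$
for every $\mathbf v\in\FF^n$. It follows that
$$
\dim J_Q(U\otimes W)\le\binom{Q+1}{2}\dim U_2+\binom Q2\dim U_1\le\frac{7Q^2+Q}{4}\,r.
$$
Comparing this with \eqref{eq:low} proves the theorem.
\end{proof}

Taking $Q=q$ and $n=q^2+q+1$, and noting that $7n>7q^2+q$, we obtain our main result.

\begin{corollary}\label{cor:main}
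Let $\cI$ be any plane instance on $\PG(2,q)$, let $\FF$ be any field of characteristic $p$, and let $\rho=\binom{p+1}{2}^s+1$ be the $p$-rank of the plane. Then
$$
\tfrac47\rho<\minrk_\FF(\cI)\le\rho.
$$
In particular, if $q=p$ then $2n/7<\minrk_\FF(\cI)\le(n+1)/2$.
\end{corollary}

\begin{proof}
The upper bound is Proposition \ref{prop:bc}. By Theorem \ref{th:main}, the min-rank is at least
$$
\frac47(\rho-1)\left(1+\frac{6q+7}{7q^2+q}\right).
$$
Since $\rho-1\ge3q/2$, we have $(\rho-1)(6q+7)>7q^2+q$, and the lower bound follows.
\end{proof}

\section{On codes that use little side information}

When the weights are small compared with the characteristic, Lemma \ref{lm:jets} can be applied to the points and to the lines at the same time. This gives the constant $1/2$.

\begin{theorem}\label{th:half}
Let $M$ be an $n\times n$ planar matrix over a field of characteristic $p$. If all its rows and columns have weight at most $d$, where $d<p$, then
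$$
\rk(M)\ge\frac n2\left(1-\frac dp\right)^2.
$$
\end{theorem}

\begin{proof}
Put $k=p-1$ and $h=\lfloor(p+1-d)/2\rfloor$. Then $h\ge1$ and $k\ge2h+d-2\ge2h-1$.

Let $R_k$ and $S_k$ be the spaces of forms of degree $k$ on the plane and on the dual plane. We regard each $L_i$ as an element of $R_1$ and each $P_j$ as an element of $S_1$. Letting $S_k$ act on $R_k$ by differentiation gives a pairing that does not depend on coordinates. The monomial bases are dual up to factorials, so the pairing is perfect because $k<p$. Let $I_j\subseteq R_k$ consist of the forms that vanish to order at least $h$ at $P_j$. The annihilator of $I_j$ is $P_j^{k-h+1}S_{h-1}$, as one sees on monomials by taking $P_j$ to be a coordinate point.

Write $M=BC$ with $r=\rk(M)$, as before. Identify $U$ with $\FF^r$ by means of $C$, and identify $R_k$ with the polynomials in $x,y$ of degree at most $k$. For $t<h$ we have $\nu(t)=t+1$. So Lemma \ref{lm:jets} says that
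$$
J_h:\FF^r\otimes R_k\to\bigoplus_jR_k/I_j
$$
is surjective. Its dual map is therefore injective, which means that
$$
E=\sum_jC^j\otimes P_j^{k-h+1}S_{h-1}\subseteq\FF^r\otimes S_k
$$
has dimension $n\binom{h+1}{2}$. The same argument for the transpose of $M$, in the dual plane, shows that
$$
E'=\sum_iB_i\otimes L_i^{k-h+1}R_{h-1}\subseteq\FF^r\otimes R_k
$$
has dimension $n\binom{h+1}{2}$.

The pairing of $B_i\otimes L_i^{k-h+1}g$ with $C^j\otimes P_j^{k-h+1}f$ is
$$
m_{ij}\,\langle L_i^{k-h+1}g,\;P_j^{k-h+1}f\rangle.
$$
If $m_{ij}\ne0$, then $P_j\in L_i$, and so $L_i^{k-h+1}g\in I_j$ because $k-h+1\ge h$. Thus $E$ and $E'$ annihilate each other, and
$$
2n\binom{h+1}{2}\le r\dim R_k=r\binom{p+1}{2}.
$$
Since $h\ge(p-d)/2$, we conclude that
$$
r\ge\frac n2\cdot\frac{(p-d)(p-d+2)}{p(p+1)}\ge\frac n2\left(1-\frac dp\right)^2.
$$
\end{proof}

\begin{corollary}\label{cor:sparse}
Let $M$ fit a plane instance on $\PG(2,p)$ over a field of characteristic $p$. If $M$ has weight at most $\delta np$, then
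$$
\rk(M)\ge\left(\tfrac12-2\sqrt\delta\right)n.
$$
\end{corollary}

\begin{proof}
Put $\varepsilon=\sqrt\delta$. We may assume that $\varepsilon<1/4$. At most $\varepsilon n$ rows and at most $\varepsilon n$ columns have weight greater than $\varepsilon p$. Deleting their indices leaves a principal submatrix of order at least $(1-2\varepsilon)n$. By Theorem \ref{th:half} with $d=\lfloor\varepsilon p\rfloor$, its rank is at least $\frac n2(1-2\varepsilon)(1-\varepsilon)^2\ge\frac n2(1-4\varepsilon)$.
\end{proof}

We now show that the constant $1/2$ is best possible, by packing the plane with copies of a boundary matrix of a simplex. Over $\FF_2$ these matrices are the parity checks of the locally repairable codes of Wang, Zhang and Liu \cite{WZL}.

\begin{theorem}\label{th:simplex}
Fix $d\ge2$ and let $q\to\infty$. There is a plane instance on $\PG(2,q)$ that is fitted by a matrix with entries in $\{0,1,-1\}$, with rows of weight at most $d$, and with rank at most
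$$
\left(\frac{d}{2d-1}+o(1)\right)n
$$
over every field.
\end{theorem}

\begin{proof}
Put $N=2d-1$ and $v=\binom Nd$. Let $\partial$ be the simplicial boundary matrix with rows indexed by the $(d-1)$-subsets $T$ of $[N]$ and columns indexed by the $d$-subsets $S$. Its entry is $\pm1$ if $T\subset S$, and $0$ otherwise. It is a $v\times v$ matrix. Since a simplex is acyclic, its rank over every field is $\binom{N-1}{d-1}=vd/N$. All its rows and columns have weight $d$, so its support contains a perfect matching.

If $q>3^N$, we can greedily choose $z_1,\dots,z_N\in\FF_q$ with distinct subset sums. Let $e_1(S)$ and $e_2(S)$ be the first two elementary symmetric functions of $(z_i)_{i\in S}$. Send $S$ to the point $(e_1(S),e_2(S))$, and send $T$ to the line
$$
y=e_2(T)+e_1(T)\bigl(x-e_1(T)\bigr).
$$
The points have distinct abscissae and the lines have distinct slopes. If $T\subset S$, then the point of $S$ lies on the line of $T$.

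Consider the $2v$-uniform hypergraph whose vertices are the points and lines of $\PG(2,q)$ and whose edges are the images of this configuration under $\mathrm{PGL}_3(q)$. Suppose that it has $K$ edges. By transitivity every vertex has degree $\Delta=Kv/n$. Every orbit on pairs of vertices has size at least $n(q+1)$, so two vertices lie in at most $K\binom{2v}{2}/(n(q+1))=O(\Delta/q)$ edges. By Theorem \ref{th:pip}, disjoint copies of the configuration cover all but $o(n)$ points and lines. Put a copy of $\partial$ on each, and zeros elsewhere. The resulting $n\times n$ matrix has rank at most $nd/N$, and its support contains a matching of size $n-o(n)$.

It remains to complete the matching. We claim that any matching of the incidence graph with an unmatched line $L$ and an unmatched point $P$ has an augmenting path with at most three matching edges. Suppose not. Then the points of $L$ are matched to $q+1$ distinct lines. These lines cover at least $\binom{q+2}{2}>n/2$ points, all of which must be matched. Dually, the points matched to the lines through $P$ lie on more than $n/2$ lines, all of which must be matched. So some matching edge joins one of the former points to one of the latter lines. This gives an alternating walk from $L$ to $P$ with three matching edges. It contains an augmenting path, and the claim follows.

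After $o(n)$ augmentations we have a perfect matching, that is, a plane instance, and only $o(n)$ lines have a new partner. Replace the row of each such line by the unit vector at its partner. This increases the rank by $o(n)$. Finally, change the signs of rows so that the diagonal entries are $1$.
\end{proof}

Corollary \ref{cor:sparse} and Theorem \ref{th:simplex} together give the following.

\begin{corollary}
Let $p\to\infty$ and $d\to\infty$ with $d=o(p)$. The least rank over $\FF_p$ of a matrix with rows of weight at most $d$ that fits some plane instance on $\PG(2,p)$ is $(1/2+o(1))n$.
\end{corollary}

\section{Fields of other characteristics}

Proposition \ref{prop:bc} assumes that the characteristic divides the order of the plane. In characteristic zero the incidence matrix is nonsingular and saves nothing. We show that the min-rank is nevertheless close to $n/2$. The lower bound is the scaling argument of \cite{BDWY,DSW}, adapted to matrices that are only known to have a nonzero diagonal.

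\begin{proposition}\label{prop:large}
For every $q$ there is $\ell_0(q)$ such that the following holds over every field of characteristic zero or greater than $\ell_0(q)$. If $M$ fits a plane instance on any projective plane of order $q$, and its rows have weight at most $d$, then $\rk(M)\ge nd/(2d-1)$.
\end{proposition}

\begin{proof}
First let $M$ be complex. Order the indices by the strong components of the digraph with arcs $(i,j)$ for $m_{ij}\neq0$, so that $M$ is block triangular. Replacing the off-diagonal blocks by zero does not increase the rank. Now every arc lies on a circuit, and the diagonal is nonzero, so Theorem \ref{th:sk} applies to $(|m_{ij}|^2)$. After scaling the rows and columns of $M$, we may assume that the matrix of the numbers $s_{ij}=|m_{ij}|^2$ is doubly stochastic.

The Hermitian matrix $G=MM^*$ has trace $n$. Two lines have only one common point, so
$$
\mathrm{tr}(G^2)=n+\sum_j\sum_{i\ne i'}s_{ij}s_{i'j}
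=2n-\sum_{i,j}s_{ij}^2\le2n-\frac nd .
$$
Hence $\rk(M)\ge(\mathrm{tr}\,G)^2/\mathrm{tr}(G^2)\ge nd/(2d-1)$.

For a given instance and a given set of allowed nonzero positions, a counterexample is a solution of a system of polynomial equations over $\mathbb Z$. This system has no complex solution. By the Nullstellensatz its ideal contains a nonzero integer, so it has solutions in only finitely many characteristics, all positive. For a given $q$ there are finitely many such systems.
\end{proof}

By Theorem \ref{th:simplex}, the constant $d/(2d-1)$ is best possible for every fixed $d\ge2$. The next construction serves all choices of requests at once. On the affine plane it is, up to scaling, the phased incidence matrix of Fickus, Jasper, Mixon, Peterson and Watson \cite{FJMPW}. We extend it to the line at infinity.

\begin{theorem}\label{th:phase}
Let $\cI$ be any plane instance on $\PG(2,q)$, and let $\FF$ contain a primitive $p$th root of unity. Then
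$$
\minrk_\FF(\cI)\le\frac{(q+1)^2}{2}+1 .
$$
If, in addition, the characteristic of $\FF$ is zero or greater than $\ell_0(q)$, then
$$
\minrk_\FF(\cI)\ge\frac{n(q+1)}{2q+1}>\frac{n+1}{2},
$$
and the two bounds differ by less than $q/4+1$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:large} with $d=q+1$, and the difference between the bounds is $1+(q^2-1)/(4q+2)$.

Let $\psi:\FF_q\to\FF^*$ be a nontrivial additive character. Write $\infty_a$ for the point at infinity of slope $a$, and $\infty$ for that of the vertical lines. The map $x\mapsto x(1-x)$ is not injective on $\FF_q$, so it misses some value $z_0$. To each line we assign a vector $w$ whose support is that line:
\begin{itemize}
\item for $y=ax+b$, put $w(x,ax+b)=\psi(bx)$ and $w(\infty_a)=\psi(b)$;
\item for $x=c$, put $w(c,y)=\psi(-cy)$ and $w(\infty)=1$;
\item for the line at infinity, put $w(\infty_a)=\psi(-az_0)$ and $w(\infty)=1$.
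\end{itemize}
After scaling, these vectors are the rows of a matrix that fits $\cI$. Since $q\ne0$ in $\FF$, we may take as coordinates on $\FF^n$ the value $w(\infty)$ and the sums
$$
\hat w(x,\xi)=\sum_yw(x,y)\psi(\xi y),\qquad
\tilde w(z)=\sum_aw(\infty_a)\psi(az).
$$
For the line $y=ax+b$ we get $\hat w(x,\xi)=\psi(b(x+\xi)+ax\xi)$ and $\tilde w(z)=\psi(b+az)$. For the line $x=c$, the function $\hat w$ is supported at $(c,c)$ and $\tilde w=0$. For the line at infinity, $\hat w=0$ and $\tilde w$ is supported at $z_0$. So every row satisfies
\begin{align*}
\hat w(x,\xi)&=\hat w(\xi,x)&&\text{whenever }x\ne\xi,\\
\tilde w(x\xi)&=\hat w(x,\xi)&&\text{whenever }x\ne\xi\text{ and }x+\xi=1.
\end{align*}
There are $\lfloor q/2\rfloor$ unordered pairs $\{x,\xi\}$ in the second family, and their products are distinct. We thus have $\binom q2+\lfloor q/2\rfloor\ge(q^2-1)/2$ independent equations. Hence the rank is at most $n-(q^2-1)/2=(q+1)^2/2+1$.
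\end{proof}

The table lists the bounds for planes of prime order $p\to\infty$. The entries are lengths divided by $n$, up to $o(1)$. Every lower bound holds for all plane instances.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|l|}
\hline
{\bf Field}&{\bf Row weight}&{\bf Lower}&{\bf Upper}\\
\hline
characteristic $p$&unrestricted&$2/7$&$1/2$, all instances \cite{BC}\\
\hline
characteristic $p$&$\le d$, with $d\to\infty$, $d=o(p)$&$1/2$&$1/2$, some instance\\
\hline
characteristic $0$ or $>\ell_0(p)$&$\le d$, with $d$ fixed&$\frac d{2d-1}$&$\frac d{2d-1}$, some instance\\
\hline
the same, with $p$th roots of unity&unrestricted&$1/2$&$1/2$, all instances\\
\hline
\end{tabular}
\end{center}

\begin{remark}
We have not closed the gap in the first row. By Corollary \ref{cor:sparse}, a code of length at most $(1/2-\varepsilon)n$ in characteristic $p$ would need rows of average weight at least $\varepsilon^2p/4$. Our lower bounds concern scalar linear codes only, and they do not cover small characteristics different from $p$.
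\end{remark}

\end{document}
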